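\documentclass[journal,compsoc]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,bm}
\usepackage{algorithm,algorithmic}

\newcommand\norm[1]{\lVert #1\rVert}
\newcommand\V{\bm V}
\newcommand\R{\mathbb R}
\newcommand\E{\mathbb E}
\newcommand\Prob{\mathbb P}
\newcommand\sM{\mathcal M}
\newcommand\ts{t^\star}
\newcommand\hs{h^\star}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newenvironment{proof}{\begin{IEEEproof}}{\end{IEEEproof}}

\begin{document}
\title{How fast is the fastest $\ell_{1,\infty}$ prox?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
The algorithm of B\'ejar, Dokmani\'c and Vidal computes the proximal operator of the mixed $\ell_{1,\infty}$ norm of an $n\times m$ matrix, and hence the projection onto a ball of the dual norm. It is fast in practice, although its number of rounds can be of order $N=nm$. We ask how many rounds it needs when the matrix is arbitrary and only the radius of the ball is random, a uniform fraction of the dual norm of the matrix. For the worst matrix, as $n\to\infty$, the expected number is $(1+o(1))\ln N/\ln\ln N$, and square Gaussian matrices already require this order. We then change the starting point and obtain $2\log_2\log_2N+O(1)$ expected rounds for every matrix. This is optimal, including the factor $2$, among all deterministic or randomized root-search methods. A variant has the same leading term and runs in $O(N)$ time on every input. The recent linear-time algorithm of Condat, on which that variant builds, guarantees $O(\log N)$ rounds.
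\end{abstract}
\begin{IEEEkeywords}
Proximal operator, mixed norm, Newton's method, smoothed analysis, oracle complexity.
\end{IEEEkeywords}}
\maketitle

\section{Introduction}

\IEEEPARstart{P}{rojections} onto mixed-norm balls are the inner step of many algorithms for structured sparsity. Such a projection can often be reduced to one scalar equation. When the equation is piecewise linear, Newton's method solves it exactly, usually after very few steps. The classical explanation, quadratic convergence, needs a bound on the second derivative, and a piecewise linear function has none. The usual guarantee is therefore the number of linear pieces, which can be in the millions. This paper explains the gap for the $\ell_{1,\infty}$ norm without any assumption on the data.

\subsection{Motivation}

For $\V=[\bm v_1,\dots,\bm v_m]\in\R^{n\times m}$, consider the dual pair of norms
\[
\norm{\V}_{1,\infty}=\max_i\norm{\bm v_i}_1,\qquad
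\norm{\V}_{\infty,1}=\sum_i\norm{\bm v_i}_\infty .
\]
The proximal operator with parameter $\lambda>0$ maps $\V$ to the minimizer $\bm X^\star$ of $\lambda\norm{\bm X}_{1,\infty}+\frac12\norm{\bm X-\V}_F^2$. The residual $\V-\bm X^\star$ is the projection of $\V$ onto the $\ell_{\infty,1}$ ball of radius $\lambda$.

Algorithm~2 of B\'ejar, Dokmani\'c and Vidal \cite{bdv}, which we call BDV, searches for $\ts=\norm{\bm X^\star}_{1,\infty}$. In each \emph{round} it projects all columns onto the $\ell_1$ ball of a trial radius $t$, forms two sums over the columns, and updates $t$. The columns can be treated in parallel, but the rounds are sequential.

The experiments in \cite{bdv} set $\lambda=\alpha\norm{\V}_{\infty,1}$ for several fractions $\alpha$. This suggests our question: \emph{can a matrix be hard for most values of $\alpha$?} We let an adversary choose $\V$, with real entries of unlimited precision, and then draw the single number $\alpha$ uniformly from $(0,1)$.

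\subsection{Prior work}

Write $N=nm$. Quattoni et al.\ \cite{quattoni} compute the projection in $O(N\log N)$ time by sorting, and Perez et al.\ \cite{perez} replace the sorting by heaps. Bisection and Newton-type root searches appear in \cite{sra,chau,cohen}. For BDV and for the semismooth Newton method of Chu et al.\ \cite{chu}, the known iteration bounds are of order $N$; see the account in \cite[Sec.~2]{condat}. Condat \cite{condat} recently obtained $O(N)$ time with at most $\lfloor\log_{4/3}N\rfloor+1$ rounds, by taking weighted medians as trial values. For $n=1$ the BDV update is that of Michelot \cite{michelot}, which is studied as a Newton method in \cite{cominetti}.

We borrow several ideas. Inequality \eqref{eq:radzik} below is the basic tool in Radzik's analysis of the discrete Newton method \cite{radzik}. Ye \cite{ye} combined geometric bisection with Newton steps to obtain doubly logarithmic bounds for a class of smooth functions. Doubly logarithmic average-case bounds, with matching lower bounds, are known for searching a random table \cite{yao} and for finding a zero of a random smooth function \cite{nrw}. In those works the function is smooth or random. Here it is neither, and the model is a form of smoothed analysis \cite{st} in which only one scalar is random.

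\subsection{Contributions}

We determine the expected number of rounds on the worst matrix, both for BDV and for the best root-search method.
\begin{itemize}
\item For BDV it is $(1+o(1))\ln N/\ln\ln N$ as $n\to\infty$ (Corollary~\ref{cor:bdv} and Proposition~\ref{prop:tight}). The upper bound has an explicit form: for every $10000\times1000$ matrix, 24 rounds suffice for more than 99\% of the radii.
\item With a new starting point, the same iteration needs at most $2\lceil\log_2\log_2(2N)\rceil+13$ expected rounds, initialization included (Proposition~\ref{prop:new}). A variant combines the same leading term with worst-case linear time (Corollary~\ref{cor:linear}).
\item Every root-search method needs at least $(2-o(1))\log_2\log_2N$ expected rounds on some matrix, whatever the shape $n\times m$ (Proposition~\ref{prop:lower}).
\end{itemize}
The upper bounds rest on a maximal inequality, which replaces the missing bound on the second derivative for most radii.

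\section{Thresholds, breakpoints, and Newton steps}

This section recalls the scalar equation behind the proximal operator and the two tools used to analyze it. Throughout, $\V\ne\bm0$, $N\ge2$, and
\[
G=\norm{\V}_{\infty,1},\quad R=\ln N,\quad p=\lceil\log_2\log_2(2N)\rceil .
\]
We take $\lambda=\alpha G$ with $0<\alpha<1$, since $\bm X^\star=\bm0$ for $\lambda\ge G$. Unless stated otherwise, $\Prob$ and $\E$ refer to a uniform $\alpha$, with $\V$ fixed.

Let $w_{i1}\ge\dots\ge w_{in}$ be the magnitudes of the entries of $\bm v_i$, and put $w_{i,n+1}=0$. For $t\ge0$ define
\[
\theta_i(t)=\min\Big\{\theta\ge0:\sum_j[w_{ij}-\theta]_+\le t\Big\}
\]
and $g(t)=\sum_i\theta_i(t)$.

\begin{theorem}[\cite{quattoni,bdv}]\label{thm:prox}
The number $\ts$ is the unique solution of $g(t)=\lambda$. Column $i$ of $\bm X^\star$ is obtained by soft-thresholding $\bm v_i$ at level $\theta_i(\ts)$.
\end{theorem}

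The \emph{breakpoints} are the $N$ numbers
\begin{equation}\label{eq:break}
b_{ik}=\sum_{j=1}^k j\,(w_{ij}-w_{i,j+1}),\quad 1\le k\le n.
\end{equation}
With $b_{i0}=0$, the function $\theta_i$ has slope $-1/k$ on $(b_{i,k-1},b_{ik})$ and vanishes beyond $b_{in}=\norm{\bm v_i}_1$. Hence $g$ is convex and piecewise linear, with $g(0)=G$. For $0<t<b_{in}$, the thresholded column has $k_i(t)=\min\{k:t\le b_{ik}\}$ nonzero entries. Set
\[
h(t)=\sum_{i:\,t<\norm{\bm v_i}_1}\frac1{k_i(t)} .
\]
The function $h$ is nonincreasing and constant between breakpoints, and $-h(t)$ is a subgradient of $g$ at $t$. Moreover, $1/n\le h(t)\le m$ for $0<t<\norm{\V}_{1,\infty}$. Our upper bounds use only these properties, so they also hold when $-h$ is the right derivative of $g$. Integrating the bounds on $h$ gives
\begin{equation}\label{eq:bracket}
(G-\lambda)/m\le\ts\le n(G-\lambda).
\end{equation}

A \emph{round} is one evaluation of $(g(t),h(t))$. We write $T$ for the number of rounds up to and including the first one with $t=\ts$. The stopping test of \cite{bdv} adds at most one more. The BDV update is the Newton step
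\begin{equation}\label{eq:newton}
t_{k+1}=t_k+\frac{r_k}{h_k},\quad r_k=g(t_k)-\lambda,\quad h_k=h(t_k).
\end{equation}
We start BDV at the best of the lower bounds in \cite[Lemmas~2 and~3]{bdv}:
\begin{equation}\label{eq:start}
t_0=\max\Big\{\frac{G-\lambda}m,\ \max_{\sM\ne\emptyset}\frac{\sum_{i\in\sM}\norm{\bm v_i}_1-n\lambda}{|\sM|}\Big\},
\end{equation}
where $\sM$ ranges over sets of columns. If every column has at most $n'$ nonzero entries, then $\sum_i\norm{\bm v_i}_1\le n'G$, and so
\begin{equation}\label{eq:sparse}
\alpha\ge n'/n\quad\Longrightarrow\quad t_0=(G-\lambda)/m .
\end{equation}

\begin{lemma}[Newton step]\label{lem:newton}
Let $\hs=h(\ts)$. From any $t_0\in(0,\ts]$, the iterates \eqref{eq:newton} satisfy $t_k\le t_{k+1}\le\ts$ and
\begin{gather}
\hs(\ts-t_k)\le r_k\le h_k(\ts-t_k),\label{eq:sandwich}\\
r_{k+1}\le(1-h_{k+1}/h_k)\,r_k.\label{eq:radzik}
\end{gather}
If $[t_k,\ts]$ contains no breakpoint, then $t_{k+1}=\ts$.
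\end{lemma}
\begin{proof}
Use $g(y)\ge g(x)-h(x)(y-x)$. The choices $(x,y)=(\ts,t_k)$ and $(t_k,\ts)$ give \eqref{eq:sandwich}, and the ordering follows by induction. The choice $(t_{k+1},t_k)$ gives \eqref{eq:radzik}. The last claim holds because Newton's step is exact for an affine function.
\end{proof}

The second tool is the one-sided Hardy--Littlewood maximal inequality \cite{riesz}, in the elementary case that we need.

\begin{lemma}[Maximal inequality]\label{lem:max}
Let $F$ be a nondecreasing function with finitely many values on an interval, and let $M>0$. The set of $x$ such that
\[
F(y)-F(x)>M|y-x|\quad\text{for some }y>x
\]
has Lebesgue measure at most $(\max F-\min F)/M$. The same holds for nonincreasing $F$, with $y<x$.
\end{lemma}
\begin{proof}
Extend $F$ to the right by its maximum and put $\Psi(x)=\sup_{z\ge0}\{F(x+z)-Mz\}$. This function is nondecreasing, with values in $[\min F,\max F]$. Let $x$ be an interior point of the interval that belongs to the set and is not a jump of $F$. For $x'$ near $x$, the supremum defining $\Psi(x')$ can be restricted to points $x'+z$ beyond a fixed neighborhood of $x$. Hence $\Psi'(x)=M$, and integrating $\Psi'$ gives the bound. The second statement follows by reflection.
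\end{proof}

\section{Analysis of the BDV algorithm}

We first check that some randomness is necessary. For a badly chosen radius, BDV visits almost $N$ pieces of $g$ despite its initialization.

\begin{proposition}[Worst radius]
Let $K=(n-1)m\ge2$. There are $\V$ and $\lambda$ for which BDV has $T=K$.
\end{proposition}
\begin{proof}
For small $\eta>0$ let $x_j=\eta+\dots+\eta^j$ for $0\le j<K$, and let $x_K=mn^2$. Assign $n-1$ of the numbers $x_1,\dots,x_K$ to each column. Solving \eqref{eq:break} with $w_{in}=0$ gives a matrix with these breakpoints. On $(x_{j-1},x_j)$ the slope of $g$ is $-\mu_j$, where $m=\mu_1>\dots>\mu_K$ do not depend on $\eta$.

Choose $\lambda$ so that $\ts=\eta+\dots+\eta^K$. Then $G-\lambda\le m$ and $G\ge x_K/n=mn$, so \eqref{eq:sparse} applies with $n'=n-1$. For $j<K$, the line carrying the $j$th piece reaches the level $\lambda$ at
\[
x_j+\sum_{l>j}\frac{\mu_l}{\mu_j}\eta^l\in(x_j,\,x_j+\eta^{j+1}),
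\]
provided $\eta$ is small enough. Thus $t_0,\dots,t_{K-2}$ lie in pieces $2,\dots,K$ and are smaller than $\ts$, while $t_{K-1}=\ts$.
\end{proof}

The next result shows that such radii are rare for every matrix.

\begin{proposition}[Typical radius]\label{prop:tail}
For every $\V$, every rule for choosing $t_0\in(0,\ts]$, and every integer $k\ge1$, iteration \eqref{eq:newton} satisfies
\begin{equation}\label{eq:tail}
\Prob(T>k+p+2)\le(1+2R)\big(1-N^{-1/k}\big)^k .
\end{equation}
\end{proposition}
\begin{proof}
Scale $\V$ so that $G=1$, and put $\rho=(1-N^{-1/k})^k$. The ratios $\gamma_j=h_{j+1}/h_j$ satisfy $\prod_{j<k}\gamma_j\ge1/N$. By \eqref{eq:radzik}, $r_0\le1$, and two uses of the arithmetic--geometric mean inequality,
\[
r_k\le\prod_{j<k}(1-\gamma_j)\le\Big(1-\frac1k\sum_{j<k}\gamma_j\Big)^k\le\rho .
\]

Apply Lemma~\ref{lem:max} with $M=1/(2\rho)$ to $F(y)=\ln h(g^{-1}(y))$ on $(0,1)$. This function is nondecreasing and $\max F-\min F\le R$. Hence, for $\lambda$ outside a set of measure $2R\rho$, every iterate satisfies
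\[
1-\gamma_j\le\ln\frac{h_j}{\hs}=F(\lambda+r_j)-F(\lambda)\le Mr_j .
\]
With \eqref{eq:radzik} this gives $Mr_{j+1}\le(Mr_j)^2$. Since $Mr_k\le1/2$, we obtain $r_{k+p}\le2\rho\,2^{-2^p}\le\rho/N$.

Discard also those $\lambda$ that lie in $[g(b)-\rho/N,\,g(b)]$ for some breakpoint $b$. They have measure at most $\rho$. For the remaining radii, $[t_{k+p},\ts]$ contains no breakpoint, so $t_{k+p+1}=\ts$.
\end{proof}

The largest matrices timed in \cite{bdv} have $N=10^7$, so $p=5$. Taking $k=17$ in \eqref{eq:tail} gives $\Prob(T>24)<0.01$.

\begin{corollary}[Expected rounds]\label{cor:bdv}
As $N\to\infty$, uniformly in $\V$, BDV satisfies
\[
\E T\le(1+o(1))\frac{\ln N}{\ln\ln N}.
\]
\end{corollary}
\begin{proof}
Fix $\varepsilon>0$. Put $k_0=\lceil(1+\varepsilon)R/\ln R\rceil$ and $x=R^{-1/(1+\varepsilon)}$. Then $N^{-1/k}\ge x$ for $k\ge k_0$, and summing \eqref{eq:tail} gives
\[
\E T\le k_0+p+2+(1+2R)\,e^{-k_0x}/x .
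\]
The last term tends to zero because $k_0x\ge R^{\varepsilon/(1+\varepsilon)}/\ln R$. Finally, $p=O(\ln R)$.
\end{proof}

The bound is attained when $g$ decreases like $-\ln t$. A Newton step can then multiply $t$ by little more than $\ln N$.

\begin{proposition}[Tightness]\label{prop:tight}
Let $n\to\infty$, with $m=m(n)$ arbitrary. There are matrices for which BDV has $T\ge(1-o(1))\ln N/\ln\ln N$ with probability $1-o(1)$.
\end{proposition}
\begin{proof}
Put $n'=\lceil n/\ln n\rceil$ and $D=mR\ln R$. Give the first column the $n'$ nonzero entries
\[
w_{1k}=D+m\sum_{j=k}^{n'}\frac1j,\quad 1\le k\le n',
\]
and give column $i\ge2$ the single nonzero entry $m/i$. Then $D\le G\le D+m(R+1)$, $b_{1k}=km$ for $k<n'$, and $g(mn')=D$.

For $t\le m$ we have $h(t)=1+\#\{2\le i\le m:i<m/t\}$. For $m<t\le\ts$ we have $h(t)\ge1/\lceil t/m\rceil$. In both cases $h(t)\ge m/(2\max\{t,1\})$, so
\[
t_{k+1}\le(1+2G/m)\max\{t_k,1\}.
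\]
With probability $1-o(1)$ we have $n'/n\le\alpha\le D/G$. Then $t_0\le G/m$ by \eqref{eq:sparse}, and $\ts\ge mn'$. It follows that $t_k\le(1+2G/m)^{k+1}$ and
\[
T\ge\frac{\ln(mn')}{\ln(1+2G/m)}=(1-o(1))\frac R{\ln R}.
\]
\end{proof}

The same effect occurs without an adversary. In the next statement the matrix is random and $\alpha$ is fixed.

\begin{proposition}[Gaussian matrices]
Fix $\alpha\in(0,1)$ and let $\V$ have independent standard normal entries. As $n\to\infty$, with $m=m(n)$ arbitrary, BDV has
\[
T\ge(1-\alpha^2-o(1))\frac{\ln n}{\ln\ln n}
\]
with probability tending to one.
\end{proposition}
\begin{proof}
Fix $\alpha<\beta'<\beta<1$, and put $a=\sqrt{2\ln n}$ and $z=n^{1-\beta^2}$. Call column $i$ \emph{regular} if at least $z$ of its magnitudes exceed $\beta'a+1$ and
\begin{equation}\label{eq:regular}
b_{ik}\ge k/(4a)\quad\text{for }\ln n\le k\le n .
\end{equation}

Each column is regular with probability $1-o(1)$. The first condition concerns a binomial variable with mean $n^{1-\beta'^2+o(1)}$. For the second, let $\Lambda(x)=-\ln\Prob(|v_{11}|>x)$, which satisfies $\Lambda'(x)\le x+1$ for $x\ge0$. The numbers $\Lambda(w_{ij})$ are order statistics of standard exponential variables. Their normalized spacings $j(\Lambda(w_{ij})-\Lambda(w_{i,j+1}))$ are therefore independent standard exponentials \cite{renyi}. With probability $1-o(1)$, the first $k$ of them sum to at least $k/2$ for all $k\ge\ln n$, and also $w_{i1}+1\le2a$. Then \eqref{eq:break} gives \eqref{eq:regular}.

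Recall that $\E|w_{i1}/a-1|\to0$. By Markov's inequality, the following hold with probability tending to one: a fraction $1-o(1)$ of the columns is regular, $G=(1+o(1))ma$, and $\sum_i\norm{\bm v_i}_1<n\lambda$. In that case \eqref{eq:start} gives $t_0\le2a$. A regular column has $\theta_i(z)\ge\beta'a$, so $g(z)>\lambda$ and $\ts>z$.

For $t\le z$ put $\bar t=\max\{t,2a\}$. By \eqref{eq:regular}, every regular column has $\norm{\bm v_i}_1>t$ and $k_i(t)\le\lceil4a\bar t\rceil\le5a\bar t$. Thus $h(t)\ge m/(10a\bar t)$, and the Newton step from $t$ ends at or before $(1+20a^2)\bar t$. Passing $z$ therefore takes at least $\ln(z/(2a))/\ln(1+40\ln n)$ steps. Letting $\beta$ decrease to $\alpha$ completes the proof.
\end{proof}

\paragraph*{Remark} Michelot's simplex projection is iteration \eqref{eq:newton} with $n=1$ and $t_0=(G-\lambda)/m$. The proofs of Corollary~\ref{cor:bdv} and Proposition~\ref{prop:tight}, with $n'=1$, show that its expected number of rounds on the worst vector is $(1+o(1))\ln m/\ln\ln m$.

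\section{Algorithms with doubly logarithmic round complexity}

In the last two examples, BDV spends its rounds finding the order of magnitude of $\ts$. We show that this is the only obstacle. We first compute a lower bound within a factor two of $\ts$, and then analyze the iteration started there.

\subsection{A tighter lower bound on the norm}

By \eqref{eq:bracket}, only about $\log_2N$ orders of magnitude are possible. Algorithm~\ref{alg:new} selects one by binary search. Since $g(t)\ge\lambda$ exactly when $t\le\ts$, the inequality $t\le\ts<2^{2^{i+1}}t$ holds before pass $i$ of its loop, and $t\le\ts<2^{2^i}t$ holds after it. After $p$ rounds we therefore have $t\in(\ts/2,\ts]$.

\begin{algorithm}
\caption{Proximal operator with a scale search}\label{alg:new}
\begin{algorithmic}[1]
\STATE Input: $(\V,\lambda)$ with $0<\lambda<G$
\STATE $t\gets(G-\lambda)/m$
\FOR{$i=p-1,p-2,\dots,0$}
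\STATE \textbf{if} $g(2^{2^i}t)\ge\lambda$ \textbf{then} $t\gets2^{2^i}t$
\ENDFOR
\WHILE{$g(t)>\lambda$}
\STATE $t\gets t+(g(t)-\lambda)/h(t)$
\ENDWHILE
\STATE Return the matrix of Theorem~\ref{thm:prox}, with $\ts=t$
\end{algorithmic}
\end{algorithm}

\subsection{Convergence}

The second loop is the BDV iteration, so it terminates with the exact solution on every input \cite[Prop.~2]{bdv}. To count its rounds, we apply the maximal inequality separately at each scale.

\begin{lemma}[Start within a factor two]\label{lem:local}
For every $\V$ and every integer $s\ge0$, there is a set of radii of probability at most $12\cdot2^{-s}$ outside which the following holds. From every $t_0\in(\ts/2,\ts]$, iteration \eqref{eq:newton} needs at most $p+2s+2$ rounds.
\end{lemma}
\begin{proof}
Scale so that $G=1$ and put $\delta=2^{-s}$. Since $\Prob(\ts>t)=g(t)$, the root $\ts$ has density $h$. For $j\in\mathbb Z$ let $H_j=h(2^{j-1})$. By monotonicity,
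\begin{equation}\label{eq:scales}
\sum_j2^jH_j\le4\sum_j\int_{2^{j-2}}^{2^{j-1}}h(t)\,dt=4 .
\end{equation}
Call $x\in[2^j,2^{j+1})$ \emph{exceptional} if one of the following holds:
\begin{enumerate}
\item[(a)] $h(x)<\delta H_j$;
\item[(b)] $h(t)-h(x)>\delta^{-1}2^{-j}H_j\,(x-t)$ for some $t\in[2^{j-1},x)$;
\item[(c)] $[x-\delta2^j/N,\,x]$ contains a breakpoint.
\end{enumerate}
The root falls in the set (a) with probability at most $\delta2^jH_j$. The sets (b) and (c) each have Lebesgue measure at most $\delta2^j$, by Lemma~\ref{lem:max} and by counting breakpoints. The density on them is at most $H_j$. By \eqref{eq:scales}, $\ts$ is exceptional with probability at most $12\delta$.

Suppose that $\ts\in[2^j,2^{j+1})$ is not exceptional, and let $e_k=2^{-j}(\ts-t_k)$. Then $e_0\le1$ and $h_0\le H_j\le\hs/\delta$. Inequality \eqref{eq:radzik} implies $r_{k+1}h_{k+1}\le r_kh_k/4$. Together with \eqref{eq:sandwich}, this yields
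\[
e_k\le\frac{r_kh_k}{2^j(\hs)^2}\le4^{-k}\frac{h_0^2}{(\hs)^2}\,e_0\le4^{s-k}.
\]
By \eqref{eq:sandwich} again, and because (a) and (b) fail,
\[
e_{k+1}\le\Big(1-\frac{\hs}{h_k}\Big)e_k\le\frac{h_k-\hs}{\hs}\,e_k\le4^se_k^2 .
\]
So $z_k=4^se_k$ satisfies $z_{2s+1}\le1/4$ and $z_{k+1}\le z_k^2$. It follows that $z_{2s+p}\le2^{-2^p}\le1/N$ and $e_{2s+p}\le\delta/N$. Because (c) fails, $t_{2s+p+1}=\ts$.
\end{proof}

\begin{proposition}[Rounds of Algorithm~\ref{alg:new}]\label{prop:new}
For every $\V$ and every integer $s\ge0$,
\[
\Prob(T>2p+2s+2)\le12\cdot2^{-s},\qquad \E T\le2p+13 .
\]
If $\alpha$ has any density bounded by $\kappa$ on $(0,1)$, then $\E T\le2p+13+2\lceil\log_2\kappa\rceil$.
\end{proposition}
\begin{proof}
For the tail bound, add the $p$ rounds of the scale search to Lemma~\ref{lem:local}. Summing it gives
\[
\E T\le2p+2+2\sum_{s\ge0}\min\{1,12\cdot2^{-s}\}=2p+13 .
\]
A density bounded by $\kappa$ multiplies the tail by at most $\kappa$, which shifts $s$ by at most $\lceil\log_2\kappa\rceil$.
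\end{proof}

The last statement covers small radii and small perturbations of a prescribed radius. If $\alpha$ is uniform on any subinterval of length $\varepsilon$, the bound increases by $2\lceil\log_2(1/\varepsilon)\rceil$.

\subsection{Complexity and implementation}

With linear-time projections onto the $\ell_1$ ball, a round costs $O(N)$ arithmetic operations and comparisons. Algorithm~\ref{alg:new} thus takes $O(N\log\log N)$ expected time. The extra factor can be removed with Condat's pruning.

We use the following facts from \cite[Theorem~1 and Lemmas~2--5]{condat}. His algorithm takes $O(N)$ time and at most $\lfloor\log_{4/3}N\rfloor+1$ rounds. After $c$ rounds it holds an interval $[l,u]\ni\ts$ and $W\le(3/4)^cN$ undecided entries. On $[l,u]$ it represents $g$ as an affine function plus one threshold function for each column with undecided entries. Each such function is evaluated in time linear in the number of those entries. Its right slope is found by counting them, so a round inside $[l,u]$ costs $O(W+1)$.

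\begin{corollary}[Linear time]\label{cor:linear}
There is a deterministic exact algorithm that uses $O(N)$ time and $O(\log N)$ rounds on every input, and
\[
2\log_2\log_2N+O(\log\log\log N)
\]
expected rounds on every matrix.
\end{corollary}
\begin{proof}
Run $\lceil\log_{4/3}p\rceil$ rounds of Condat's algorithm, so that $W\le N/p$. Then run Algorithm~\ref{alg:new} with right derivatives. In the scale search, a trial value outside $[l,u]$ needs no evaluation, since its position relative to $\ts$ is known. Start the Newton iteration at $\max\{t,l\}\in(\ts/2,\ts]$, so that it stays in $[l,u]$. If Algorithm~\ref{alg:new} has not finished after $4p+2$ rounds, resume Condat's algorithm.

The inserted rounds cost $O(p(W+1))=O(N)$. By Lemma~\ref{lem:local} with $s=p$, resumption has probability at most $12/\log_2N$, so it contributes $O(1)$ expected rounds. The inserted rounds number at most $2p+13$ in expectation.
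\end{proof}

\section{Optimality among root-search methods}

A \emph{root-search method} is given $n$, $m$, $\lambda$, $\norm{\V}_{\infty,1}$ and $\norm{\V}_{1,\infty}$. It learns anything else about $\V$ only by choosing points $t$ and receiving $g(t)$, $h(t)$ and both one-sided derivatives of $g$ at $t$. It may use randomness and unlimited computation. As before, $T$ is the index of its first query at $\ts$. Bisection, the secant, Steffensen and Newton methods, and Algorithm~\ref{alg:new} are of this type. Steps that inspect individual entries, such as Condat's, are not.

To construct hard matrices, we first show that any convex function with well-separated slopes in a moderate range can be interpolated by some $g$. In this section, slopes are taken in absolute value.

\begin{lemma}[Realization]\label{lem:real}
Let $d=\max\{n,m\}\ge4$. There is an interval $\Sigma\subset(0,\infty)$, depending only on $n$ and $m$, whose endpoints have ratio at least $\sqrt d/2$ and which has the following property.

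Let $\tilde g:[0,x]\to\R$ be convex, decreasing and piecewise linear, with $\tilde g(x)=0$. Suppose that its slopes lie in $\Sigma$ and that consecutive slopes have ratio at least $1+d^{-1/2}$. Then some matrix with $\norm{\V}_{1,\infty}=x$ has a function $g$ that agrees with $\tilde g$ at the ends of each piece. On each piece, $g$ depends only on the restriction of $\tilde g$ to that piece.
\end{lemma}
\begin{proof}
Call the integers from $\lceil\sqrt d\rceil$ to $d$ \emph{admissible} if $m\ge n$, and call their reciprocals admissible if $m<n$. Let $\Sigma$ be the interval they span. Neighboring admissible numbers have ratio at most $1+d^{-1/2}$.

Replace each piece of $\tilde g$ by two segments that join the same endpoints. Use first the nearest admissible slope at or above the original one, and then the nearest at or below it. An admissible number lies between any two consecutive slopes of $\tilde g$, so the resulting function $g$ is convex. Extend it by zero beyond $x$.

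If $m\ge n$, then $g$ has integer slopes at most $m$. Hence $g(t)=\sum_{i=1}^m[w_i-t]_+$, where each kink is listed as many times as the slope drops there, and the remaining $w_i$ are zero. Take the $w_i$ as the only nonzero row of $\V$. If $m<n$, the same argument gives $g^{-1}(\theta)=\sum_{j=1}^n[w_j-\theta]_+$. Take the $w_j$ as the only nonzero column.
\end{proof}

For these matrices, the answer to a query $t$ is determined by the restriction of $g$ to any neighborhood of $t$.

\begin{proposition}[Lower bound]\label{prop:lower}
For all $n,m$ with $N$ sufficiently large and every root-search method, some $\V\in\R^{n\times m}$ satisfies
\[
\E T\ge2\log_2\log_2N-2\log_2\log_2\log_2N-O(1).
\]
\end{proposition}
\begin{proof}
We construct a random matrix, independent of $\alpha$, and bound $\E T$ for each deterministic method. Averaging then gives the claim for randomized methods and a fixed matrix. Almost all of the decrease of $g$ will occur at one hidden scale. Finding that scale takes about $L$ queries, and locating the root within it takes $L$ more, where
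\[
A=2\lceil R^5\rceil,\quad S=\Big\lfloor\frac R{10\ln A}\Big\rfloor,\quad L=\lfloor\log_2S\rfloor .
\]
Note that $S\le R$ and $A^S\le N^{1/10}$.

\emph{Step 1: a random convex function.} For $0\le j\le L$, divide $[0,1]$ into equal closed \emph{cells of level $j$}, of length $\ell_j=A^{1-2^j}$. Then $\ell_{j+1}=\ell_j^2/A$, the ratio $\ell_j/\ell_{j+1}$ is an even integer, and $\ell_L\ge N^{-1/10}$.

For $j<L$ put $c_j=8^{-j-1}\ge R^{-3}$. For a cell $I=[a,b]$ of level $j$, let $\phi_I$ be the piecewise linear interpolant of $c_j(y-a)(b-y)$ on the grid of level $j+1$ in $I$, extended by zero. Draw independent $\xi_I$, uniform on $[1,2]$, and define
\[
f_j(y)=1-y-\sum_{I\text{ of level}<j}\xi_I\phi_I(y),\qquad f=f_L .
\]
Since $|\phi_I'|\le c_j\ell_j$ for a cell of level $j$, all these functions have derivative in $[-4/3,-2/3]$. Also $f(0)=1$, $f(1)=0$, and $f=f_j$ on the grid of level $j$.

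Consider an interior grid point that first appears at level $j\ge1$. The cell of level $j-1$ containing it contributes at least $2c_{j-1}\ell_j$ to the jump of $f'$ there. Coarser cells contribute nothing. Finer cells, two at each level, subtract at most $4\sum_{i\ge j}c_i\ell_i\le c_{j-1}\ell_j$. Thus $f$ is convex, and $f'$ jumps by at least $R^{-3}N^{-1/10}$ at every interior point of the finest grid.

\emph{Step 2: the matrix.} Put $\varepsilon=R^{-2}$. Let $P_s=[x_{s-1},x_s]$, $1\le s\le S$, be consecutive intervals of length $A^s$, with $x_0=0$. Draw $\sigma$ uniformly from $\{1,\dots,S\}$, independently of everything else. Define a continuous $\tilde g$ with $\tilde g(x_S)=0$ as follows. On $P_s$ with $s\ne\sigma$, it is affine and decreases by $\varepsilon$. On $P_\sigma$, it decreases by one according to
\begin{equation}\label{eq:block}
\tilde g\big(x_{\sigma-1}+A^\sigma f(y)\big)=(S-\sigma)\varepsilon+y,\quad 0\le y\le1 .
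\end{equation}
Its slope is $\varepsilon A^{-s}$ on $P_s$ for $s\ne\sigma$, and lies in $[\frac34A^{-\sigma},\frac32A^{-\sigma}]$ on $P_\sigma$. Since $\varepsilon A\ge3$, the function $\tilde g$ is convex.

For large $N$, consecutive slopes have ratio at least $1+N^{-1/4}$ by Step~1, and all slopes lie in $[R^{-2}N^{-1/10},1]$. As $d\ge\sqrt N$, Lemma~\ref{lem:real} applies after a fixed rescaling of the $t$-axis, which we omit from the notation. The resulting matrix has $G=1+(S-1)\varepsilon$ and $\norm{\V}_{1,\infty}=x_S$. Neither value reveals anything, and $\lambda$ is independent of $\sigma$ and the $\xi_I$.

\emph{Step 3: finding the scale.} Let $q_1,q_2,\dots$ be the queries, and let $\tau\le\infty$ be the index of the first one in $P_\sigma$. The answer to a query outside $P_\sigma$ is determined by the query and by the side on which $P_\sigma$ lies. For fixed $\lambda$, the queries of index at most $\min\{\tau,k\}$ therefore belong to a fixed set of fewer than $2^k$ points. Each point lies in at most two intervals $P_s$, so $\Prob(\tau\le k)\le2^{k+1}/S$. Hence
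\begin{equation}\label{eq:tau}
\E\min\{\tau,L\}=\sum_{k=0}^{L-1}\Prob(\tau>k)\ge L-2 .
\end{equation}
Note that $\tau$ depends only on $\lambda$ and $\sigma$.

\emph{Step 4: finding the root.} Put $y=\lambda-(S-\sigma)\varepsilon$. Call $(\lambda,\sigma)$ \emph{good} if $y\in(0,1)$ and, for each $j\le L$, the distance from $y$ to the grid of level $j$ is at least $\ell_j/R$. This fails with probability at most $S\varepsilon+2(L+1)/R=O(L/R)$.

Fix a good pair. Let $I_j$ be the cell of level $j$ containing $y$, and let $X_j=x_{\sigma-1}+A^\sigma f(I_j)$. By \eqref{eq:block} and Lemma~\ref{lem:real},
\[
P_\sigma=X_0\supset X_1\supset\dots\supset X_L\ni\ts .
\]
If $\tau=\infty$ then $T=\infty$, so assume $\tau<\infty$. Let $E_j$ be the event that $q_1,\dots,q_{\tau+j-1}$ all avoid $X_j$. The event $E_0$ always holds.

Fix $j<L$ and condition on all $\xi_I$ with $I\not\subseteq I_j$. This determines $f_j(y)$, the closed interval $X_j$, and $g$ outside $X_j$. It therefore determines whether $E_j$ holds and, if it does, the next query $q_{\tau+j}$. The variable $\xi_{I_j}$ is still uniform on $[1,2]$.

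The interval $f(I_{j+1})=f_{j+1}(I_{j+1})$ has length at most $\frac43\ell_{j+1}$ and contains
\[
f_{j+1}(y)=f_j(y)-\xi_{I_j}\phi_{I_j}(y).
\]
The midpoint of $I_j$ is a grid point of level $j+1$, so concavity of $\phi_{I_j}$ on $I_j$ gives
\[
\phi_{I_j}(y)\ge\tfrac12c_j\ell_j\operatorname{dist}(y,\partial I_j)\ge\frac{\ell_j^2}{2R^4}.
\]
On $E_j$, the conditional probability that $q_{\tau+j}\in X_{j+1}$ is thus at most
\[
\frac{\frac83\ell_{j+1}}{\phi_{I_j}(y)}\le\frac{16R^4}{3A}\le\frac3R .
\]
If $E_j$ holds and $q_{\tau+j}\notin X_{j+1}$, then $E_{j+1}$ holds. So $E_L$ fails with probability at most $3L/R$, and on $E_L$ we have $T\ge\tau+L$.

Combining this with \eqref{eq:tau} gives $\E T\ge2L-2-O(L^2/R)$. Since $L=\log_2\log_2N-\log_2\log_2\log_2N-O(1)$, the proof is complete.
\end{proof}

\begin{corollary}[Optimal root search]
As $N\to\infty$, uniformly in the shape $n\times m$,
\[
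\inf_{\text{root search}}\ \sup_{\V}\ \E T=(2+o(1))\log_2\log_2N ,
\]
and Algorithm~\ref{alg:new} attains this asymptotic value.
\end{corollary}
\begin{proof}
Combine Propositions~\ref{prop:new} and~\ref{prop:lower}.
\end{proof}

\section{Conclusions}

No matrix brings the algorithm of B\'ejar, Dokmani\'c and Vidal close to its worst case for more than a tiny fraction of the radii. Its expected number of rounds on the worst matrix is asymptotic to $\ln N/\ln\ln N$ as $n\to\infty$. Finding the scale of $\ts$ first reduces this to $2\log_2\log_2N+O(1)$, and no root search improves the leading term. The separation between the two algorithms is asymptotic: we have run no experiments and claim no speedup at current matrix sizes. Our bounds also require the matrix to be fixed before the radius is drawn. Inside a projected gradient method the iterates depend on the radius, and whether similar bounds hold along such a trajectory remains open.

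\end{document}
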